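# The Price of Surviving a Compromised Shuffler in Distribution Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A shuffle protocol can make two promises: a strong guarantee $\varepsilon_S$ while the shuffler is honest, and a local guarantee $\varepsilon_L$ if it is compromised. For sums, the errors caused by the two promises merely add. We show that in hypothesis testing, keeping both can be polynomially harder than keeping either, and we determine the price up to logarithmic factors.

We study one-round protocols with public randomness under metric privacy. The local guarantee is pure, and $\varepsilon_L$ times the diameter is at most one. Consider testing whether two populations on $k$ points are equal or $\alpha$-far in earth mover's distance, with $\alpha\le1/16$. For standard differential privacy, the number of users needed for both promises is
$$\tilde\Theta\Big(\frac{k}{\alpha^2\varepsilon_L^2}+\Big(\frac{k}{\alpha^2\varepsilon_L\varepsilon_S}\Big)^{2/3}+\frac1{\alpha\varepsilon_S}\Big).$$
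Neither promise alone requires the middle term. In the worst case it costs a factor $k^{1/3}$, and the same worst-case factor is tight on grids and bounded-degree graphs. Over all testing problems, if each promise needs at most $N$ users, then both need $\tilde O(N^{3/2})$, and this exponent is optimal. Without the diameter condition, no bound in terms of $N$ exists.

The lower bounds hold even if a trusted curator replaces the shuffler. The upper bounds use a known universality theorem for shuffling. They assume that users do not collude with the analyst, and they place no limit on communication.

**Keywords:** Metric Privacy, Shuffle Model, Compromised Shuffler, Distribution Testing

## 1 Introduction

In the central model of differential privacy (DP), users trust a curator with their data. In the local model they trust nobody, and pay for it in accuracy. The shuffle model [12, 14] asks them to trust only a party that permutes their messages. Metric privacy [11] refines each model by letting the permitted distinguishability of two secrets grow with their distance.

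Athanasiou, Chatzikokolakis and Palamidessi [1] brought metric privacy to the shuffle model. They also asked what remains of a protocol when its shuffler is compromised. Their summation protocols behave very differently in that event, and one of them keeps a useful local guarantee at a small cost in accuracy.

For sums, a small cost is to be expected. Each user can add one noise term for each guarantee, and the variances add. If the same held for every task, a designer could choose the two budgets separately and provision for the more demanding one. This leads to our question:

*If a task is easy with local privacy $\varepsilon_L$, and easy with shuffle privacy $\varepsilon_S$, is it easy with both?*

The answer is no, already for comparing two histograms. To see why, view the acceptance probability of a test as a function of the distribution of the data. With $n$ users, the shuffle guarantee bounds its slope by about $n\varepsilon_S$. The local guarantee prevents it from oscillating on scales below $1/(\varepsilon_L\sqrt n)$. Together they bound its curvature by the product $n^{3/2}\varepsilon_L\varepsilon_S$. A test needs curvature to detect a deviation whose direction is unknown.

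### 1.1 Contributions

Except in the last item, we assume that $\varepsilon_L$ times the diameter is at most one. Section 2 gives the full model.

- We prove a **product rule** that bounds the second derivatives of any test with both guarantees (Section 4).
- We determine the sample complexity of **two-sample testing** with both guarantees, up to logarithms, for radius $\alpha\le1/16$. For standard DP this covers every $\varepsilon_S$. For grids and bounded-degree graphs it covers $\varepsilon_S\ge\alpha^2\varepsilon_L^2/k$, which includes the worst case. The price reaches $k^{1/3}$ (Section 3).
- We propose **Sketch-Shuffle**, which attains these bounds (Section 5). It handles any family of Lipschitz statistics, at radius $\alpha$ up to the minimum distance. If $N$ users suffice for each guarantee alone, the local one at radius $\alpha/3$, then $N^{4/3}\operatorname{polylog}(kN)$ suffice for both. The exponent is optimal (Section 6).
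- For **arbitrary testing problems**, we show that the optimal exponent is $3/2$ (Section 6).
- On **spaces of large diameter**, we give problems where each guarantee needs $O(1)$ users but both need arbitrarily many (Section 6).

### 1.2 Background and Related Work

The closest work is [1, Section 7], which computes the local guarantees of three summation protocols. Combining local and central guarantees was also advocated in [8, 15]. The known general way to obtain both is amplification by shuffling [14, 16]. For our main problem, amplification with subsampling gives a worst-case price of $k^{1/2}$, which we improve to the optimal $k^{1/3}$. We know of no earlier problem for which the two guarantees together provably cost polynomially more than each alone.

Private testing is well understood under a single guarantee. Local uniformity testing with public randomness needs $\Theta(k/(\alpha^2\varepsilon_L^2))$ users [2, 3]. The central model is treated in [4], and shuffling with colluding users in [6]. Beimel et al. [7] study a hybrid model in which some users trust a curator and the others do not. There, the combination makes new tasks possible. Here, every user requires both protections.

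We use several existing ideas:

- The hard distributions are a continuous version of Paninski's [18].
- The information matrix in the lower bound is close to that of [3].
- Polynomial approximation plays a related role in tolerant testing [10].
- Extracting a Euclidean embedding from a local protocol is in the spirit of [13].
- Our statistic is a multivariate Huber loss [19].
- Using a communication problem to defeat local protocols follows [17].

### 1.3 Plan of the Paper

Section 2 fixes the model and Section 3 states the main theorem. Sections 4 and 5 present its lower and upper bounds. Section 6 treats general problems, and Section 7 concludes. The full proofs are in the appendices.

## 2 Preliminaries and Definitions

### 2.1 Metric Privacy

Let $(\mathcal X,d)$ be a metric space with $k$ points, diameter $\Delta$ and minimum distance $r$. The distance between datasets is $d_X(X,X')=\sum_i d(x_i,x_i')$.

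**Definition 1 (Metric privacy [1, 11]).** A mechanism $M$ is $(\varepsilon,\delta)$-$d_X$-private if, for all datasets $X,X'$ and events $E$,
$$\mathbb P[M(X)\in E]\le e^{\varepsilon d_X(X,X')}\,\mathbb P[M(X')\in E]+\delta .$$
For one user and $\delta=0$, we say that $M$ is $\varepsilon$-$d$-private.

The *discrete metric*, in which all distances equal one, corresponds to standard DP. Our lower bounds use the inequality only for datasets that differ in one user.

We write $\mathbf 1_a$ for the point mass at $a$. Functions on $\mathcal X$ are extended linearly to signed measures. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $k$ and in the bound itself.

### 2.2 The Shuffle Model and the Adversary

All parties see a public random string $\omega$. User $i$ applies a Local Randomizer $R_i$, which may depend on $\omega$, and obtains a vector of messages. The shuffler permutes all the messages, and the analyst outputs a bit. As in [1], users follow the protocol and do not collude with the analyst.

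**Definition 2 (The two guarantees).** A protocol has

- the *shuffle guarantee* if the shuffler's output is $(\varepsilon_S,\delta)$-$d_X$-private;
- the *local guarantee* if every $R_i$ is $\varepsilon_L$-$d$-private.

It is *joint* if it has both. As in [6], the guarantees must hold for every value of $\omega$.

Throughout, $\delta$ is any number with $0<\delta\le r\varepsilon_S$. None of our bounds depends on its value.

### 2.3 Testing Problems

A *testing problem* consists of two disjoint, nonempty classes of distributions on $\mathcal X$. Users hold independent samples from a distribution in one class. The protocol must identify the class with probability at least $2/3$.

In *two-sample testing at radius $\alpha$*, there are $n$ users with samples from $p$ and $n$ users with samples from $p'$. With probability at least $2/3$, the output must be 0 if $p=p'$, and 1 if
$$\|p-p'\|_{\mathcal F}:=\max_{h\in\mathcal F}|h(p-p')|\ge\alpha .$$
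Here $\mathcal F$ is a compact family of functions, normalized so that its largest Lipschitz constant is one. Taking all 1-Lipschitz functions that vanish at a fixed point gives the earth mover's norm $\|\cdot\|_W$. For the discrete metric, this is total variation.

We write $n_L$, $n_S$ and $n_J$ for the least $n$ that suffices with the local guarantee, the shuffle guarantee, and both.

### 2.4 From a Curator to a Shuffler

A *curated test* consists of a public string, one randomized report per user, and any randomized rule that maps the reports to a bit. Let $f_\omega(X)$ be the probability that the bit is 1 on dataset $X$. The following theorem lets a shuffler evaluate the rule.

**Theorem 2.1 (Bitansky, Erabelli, Garg and Ishai [9]).** For every function $g(z_1,\dots,z_n)$ on finite sets and every $\gamma>0$, there is a one-round shuffle protocol in which user $i$ encodes $z_i$ using private coins, with the following properties. On every input $z$, the analyst recovers $g(z)$ with probability at least $1-\gamma$. The shuffled messages are within total variation $\gamma$ of a distribution that depends only on $g(z)$.

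**Lemma 2.2.**

(a) A protocol with the shuffle guarantee is a curated test in which every $f_\omega$ is $2\varepsilon_S$-Lipschitz for $d_X$.

(b) Suppose a curated test errs with probability at most $1/4$, and every $f_\omega$ is $(\varepsilon_S/10)$-Lipschitz with values in $[0.1,0.9]$. Then the same users can solve the problem with the shuffle guarantee. If the reports are $\varepsilon_L$-$d$-private, the resulting protocol is joint.

(c) Every testing problem has $n_S\ge1/(6\Delta\varepsilon_S)$. Two-sample testing at radius $\alpha\le r$ has $n_S\ge1/(6\alpha\varepsilon_S)$.

The proof is in Appendix A. Part (b) is our only use of Theorem 2.1. If a trusted curator replaces the shuffler, all our results hold without that theorem, and with $\delta=0$.

## 3 Comparing Two Populations

Call a space *basic* if it is one of the following:

- a set with the discrete metric;
- a connected graph of bounded degree, with the shortest-path metric;
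- an integer grid of fixed dimension, with the Euclidean metric.

Grids include the numeric and location domains of [1]. Every basic space has $r=1$ and contains $\Omega(k)$ disjoint pairs of points at distance one. Constants may depend on the degree or the dimension.

**Theorem 3.1.** Let $\mathcal X$ be a basic space with $k$ sufficiently large. Let $\varepsilon_L\Delta\le1$ and $0<\alpha\le1/16$, and put
$$N_L=\frac{k}{\alpha^2\varepsilon_L^2},\qquad N_S=\frac1{\alpha\varepsilon_S}.$$
For two-sample testing in earth mover's distance at radius $\alpha$:

1. $n_L=\tilde\Theta(N_L)$, and $\Omega(N_S)\le n_S\le O(N_L+N_S)$.
2. $n_J=\tilde O\big(N_L+(kN_LN_S^2)^{1/3}+N_S\big)$.
3. If the metric is discrete, or if $N_S\le N_L/\alpha$, then $n_J=\tilde\Omega\big(N_L+(kN_LN_S^2)^{1/3}+N_S\big)$.

Thus $n_J/\max(n_L,n_S)$ is always $\tilde O(k^{1/3})$, and it is $\tilde\Theta(k^{1/3})$ when $N_L=N_S$.

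For example, take standard DP with $\alpha=1/16$, $\varepsilon_L=1$ and $\varepsilon_S=1/k$. Each guarantee alone needs $\tilde\Theta(k)$ users. Both together need $\tilde\Theta(k^{4/3})$.

## 4 A Product Rule for the Two Guarantees

In this section $\varepsilon_L\Delta\le1$. Fix a protocol with the local guarantee, a value of $\omega$, and the distribution of the second population. Let $f(p)$ be the probability of output 1 when the first population is drawn from $p$. This is a polynomial in $p$.

Let $R_ip$ be the law of the message vector $Y_i$ of user $i$ in the first population. For a signed measure $w$ of total mass zero, define
$$\ell_i^w=\frac{d(R_iw)}{d(R_ip)}(Y_i),\qquad \|w\|_p^2=\sum_{i=1}^n\mathbb E\,(\ell_i^w)^2 .$$
The seminorm $\|w\|_p$ measures how visible the change from $p$ to $p+w$ is in the unshuffled messages. Put
$$B=e\,\varepsilon_L\sqrt n,\qquad \Lambda=\ln^2(2+\varepsilon_L/\varepsilon_S).$$

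**Theorem 4.1 (Product rule).** For all points $a,b$, we have $\|\mathbf 1_a-\mathbf 1_b\|_p\le B\,d(a,b)$. Suppose also that the protocol is joint, that $p+w$ is a distribution, and that $\|w\|_p\le1$. Then, for an absolute constant $C$,
$$|\partial_w\partial_{\mathbf 1_a-\mathbf 1_b}f(p)|\le C\Lambda\,n\varepsilon_S\,d(a,b).$$

**Main idea.** A successful test has a large sum of second derivatives in the directions $\mathbf 1_a-\mathbf 1_b$. For the discrete metric, Theorem 4.1 bounds each of them directly, because mass can be brought to $a$ from the whole space at unit cost.

On a grid this fails, since there is too little mass near $a$. We instead split the directions by their visibility. The highly visible part has small effective rank, so we can move along it by spreading a small change over many points. The product rule applies to this part. Local privacy alone controls the rest.

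**Theorem 4.2.** Suppose $r=1$ and $\mathcal X$ contains $s\ge40$ disjoint pairs at distance one. Let $\alpha\le1/16$. Consider a protocol for two-sample testing in earth mover's distance at radius $\alpha$.

1. If it has the local guarantee, then $s/\alpha^2=O(B^2)$.
2. If it is joint, then $s/\alpha^2=O(B^{3/2}+\Lambda Bn\varepsilon_S)$.
3. If it is joint and the metric is discrete, then $s/\alpha^2=O(\Lambda Bn\varepsilon_S)$.

Appendix B proves both theorems and derives the lower bounds of Theorem 3.1.

## 5 The Sketch-Shuffle Mechanism

### 5.1 Sketches

For a 1-Lipschitz map $\phi$ from $\mathcal X$ to a Euclidean space, let
$$V_\phi=\Big\{\frac{\phi(a)-\phi(b)}{d(a,b)}:a\ne b\Big\},\qquad K_\phi=\operatorname{conv}V_\phi .$$
The set $K_\phi$ is symmetric. Changing a dataset by distance $t$ moves $\sum_i\phi(x_i)$ by an element of $tK_\phi$.

**Definition 3.** The map $\phi$ is a *$(\tau,\eta_0)$-sketch* if $\operatorname{dist}\big(\phi(p-p'),\eta_0K_\phi\big)\ge\tau$ for all distributions with $\|p-p'\|_{\mathcal F}\ge\alpha$.

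**Proposition 5.1.** Every basic space has an $(\Omega(\alpha/\sqrt k),\alpha/2)$-sketch for earth mover's distance.

### 5.2 The Mechanism

**The core mechanism.** Users report noisy random projections of their sketches. The natural statistic is the squared distance between the two populations' averages. It is too sensitive when their difference points along a direction in which a single user can move. We therefore allow such a component to be removed at a linear cost.

Fix a $(\tau,\eta_0)$-sketch $\phi$ and a large absolute constant $C_0$. Set
$$L=\ln(200nk^2),\qquad \sigma^2=\frac{32L}{\varepsilon_L^2},\qquad \nu^2=\frac{2\sigma^2}{n},$$
$$\eta=\frac{800}{n\varepsilon_S},\qquad \zeta=\min\Big(\frac14,\frac{\tau}{8\eta}\Big),\qquad m=\Big\lceil \frac{C_0L}{\zeta^2}\Big\rceil .$$
The public string is a matrix $\Pi$ with $m$ rows and independent uniform entries $\pm1/\sqrt m$. Put $\psi=\Pi\phi$, $V=\Pi V_\phi$ and $K=\Pi K_\phi$. If some vector of $V$ has norm above 2, users send nothing and the output is a fair coin. Otherwise the protocol is as follows.

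**Local Randomizer:**

- User $i$ draws $G_i\sim\mathcal N(0,\sigma^2I_m)$.
- She draws $J_i\ge0$ with $\mathbb P[J_i=j]=(1-\gamma)\gamma^j$, where $\gamma=1/(200n)$.
- She draws $J_i$ independent uniform vectors $v_{ij}\in V$. Her report is
$$z_i=\psi(x_i)+G_i+\frac{4L}{\varepsilon_L}\sum_{j=1}^{J_i}v_{ij}.$$
- She encodes $z_i$ as in Lemma 2.2(b).

**Shuffler:**

- The shuffler permutes the encoded messages.

**Analyst:**

- The analyst decodes one bit, defined by the following rule. Let $y$ be the first population's average report minus the second's, and let
$$T(y)=\inf\Big\{\|y-v\|^2+\frac{\tau^2}{\eta}\,t\ :\ t\ge0,\ v\in tK\Big\}-m\nu^2 .$$
- The bit equals 1 with probability $0.1$ if $T(y)\le\tau^2/100$, and with probability $0.9$ if $T(y)\ge\tau^2/50$. In between, the probability is interpolated linearly.

The rare jumps $v_{ij}$ make the Gaussian noise purely private. In most executions no user jumps.

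**Theorem 5.2.** Suppose $\varepsilon_L\Delta\le1$ and a $(\tau,\eta_0)$-sketch exists. Then Sketch-Shuffle is joint, and it solves two-sample testing with
$$n=\tilde O\Big(\frac1{\tau^2\varepsilon_L^2}+\frac1{(\tau^2\varepsilon_L\varepsilon_S)^{2/3}}+\frac1{\eta_0\varepsilon_S}\Big).$$

Appendix C proves both statements of this section and derives the upper bounds of Theorem 3.1.

## 6 The Worst-Case Price

Any local two-sample test yields a sketch. As a result, the exponent $4/3$ in Section 3 is the worst possible for comparing populations, in the following sense.

**Theorem 6.1.** Let $\mathcal X$ be any finite metric space with $\varepsilon_L\Delta\le1$. Let $\mathcal F$ be any normalized family, and let $\alpha\le r$. Write $N$ for the value of $n_L$ at radius $\alpha/3$. At radius $\alpha$,
$$n_J=\tilde O\big(N+(Nn_S)^{2/3}+n_S\big).$$

General testing problems can be worse. The answer may be available by two routes, where one is too fragile for the shuffle guarantee and the other is invisible under the local guarantee.

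**Theorem 6.2.**

1. If $\varepsilon_L\Delta\le1$, every testing problem satisfies $n_J=O\big(n_L\log(2n_L)+n_S\sqrt{n_L}\big)$.
2. Let $N\ge2$, $\varepsilon_L=1$ and $\varepsilon_S=1/N$. There is a testing problem on a space with the discrete metric such that $n_L,n_S=O(N)$ and $n_J=\Omega(N^{3/2})$.
3. For the same budgets, there is a testing problem on a space of diameter $N$ such that $n_L,n_S=O(1)$ and $n_J=\Omega(N)$.

Part 1 is a form of amplification by shuffling and subsampling, for which we give a short direct proof. Both theorems are proved in Appendix D.

## 7 Conclusion and Future Work

Protection against a compromised shuffler can have a polynomial cost that appears in neither the local model nor the shuffle model alone. For two-sample testing on basic spaces, with $\varepsilon_L\Delta\le1$ and $\alpha\le1/16$, its worst-case value is $k^{1/3}$ up to logarithms. Replacing the shuffler by trusted hardware or secure computation does not remove this cost.

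Several questions remain. On grids and graphs, we have not determined $n_J$ throughout the range $N_S>N_L/\alpha$. We have no tight rates when $\varepsilon_L\Delta$ is large. Finally, we do not know whether our upper bounds can be reached with little communication.

## References

[1] A. Athanasiou, K. Chatzikokolakis, C. Palamidessi. Enhancing metric privacy with a shuffler. *PoPETs* 2025(2), 650–679.

[2] J. Acharya, C. Canonne, C. Freitag, H. Tyagi. Test without trust: optimal locally private distribution testing. *AISTATS*, 2019.

[3] J. Acharya, C. Canonne, H. Tyagi. Inference under information constraints I: lower bounds from chi-square contraction. *IEEE Trans. Inf. Theory*, 2020.

[4] J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. *NeurIPS*, 2018.

[5] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.

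[6] V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. *SODA*, 2021.

[7] A. Beimel, A. Korolova, K. Nissim, O. Sheffet, U. Stemmer. The power of synergy in differential privacy: combining a small curator with local randomizers. arXiv:1912.08951.

[8] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, R. Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984.

[9] N. Bitansky, S. Erabelli, R. Garg, Y. Ishai. Shuffling is universal: statistical additive randomized encodings for all functions. Cryptology ePrint Archive, 2025.

[10] C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

[11] K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. *PETS*, 2013.

[12] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. *EUROCRYPT*, 2019.

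[13] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[14] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: from local to central differential privacy via anonymity. *SODA*, 2019.

[15] Ú. Erlingsson et al. Encode, shuffle, analyze privacy revisited: formalizations and empirical evaluation. arXiv:2001.03618.

[16] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. *FOCS*, 2021.

[17] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.

[18] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.

[19] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.

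## A Curated Tests

**Proof of Lemma 2.2.** (a) Take each user's message vector as her report. Suppose $X$ and $X'$ differ in one user, by distance $t\ge r$. Post-processing gives $f_\omega(X)\le e^{\varepsilon_St}f_\omega(X')+\delta$. Hence
$$f_\omega(X)-f_\omega(X')\le1-e^{-\varepsilon_St}+\delta\le2\varepsilon_St .$$
For general datasets, change one user at a time.

(b) Fix $\omega$. Both $\ln f_\omega$ and $\ln(1-f_\omega)$ are $\varepsilon_S$-Lipschitz, so the bit is $(\varepsilon_S,0)$-$d_X$-private.

There are finitely many datasets. We can therefore approximate the rule by a function of finite quantizations of the reports and finitely many coins, changing each $f_\omega(X)$ by at most $\gamma$. Let the first user draw those coins, and apply Theorem 2.1.

The shuffled messages are within $2\gamma$ of a post-processing of the private bit. Thus Definition 1 holds with additive term $2\gamma(1+e^{\varepsilon_S\max d_X})$. For small $\gamma$, this is at most $\delta$ and the error is at most $1/3$. Each user's messages are a post-processing of her report, so local privacy is preserved.

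(c) Acceptance probabilities in the two classes differ by at least $1/3$, and any two datasets are within distance $n\Delta$. Part (a) gives $1/3\le2\varepsilon_Sn\Delta$.

For two samples, choose $h\in\mathcal F$ and $a\neq b$ with $|h(a)-h(b)|=d(a,b)$. Let $p'=\mathbf 1_a$ and $p=p'+\alpha(\mathbf 1_b-\mathbf 1_a)/d(a,b)$. This pair is $\alpha$-far. Datasets drawn under $(p,p')$ and $(p',p')$ have expected distance $n\alpha$, so $1/3\le2\varepsilon_Sn\alpha$. ∎

## B Lower Bounds

### B.1 Proof of Theorem 4.1

Local privacy and $\varepsilon_L\Delta\le1$ give the pointwise density bound
$$|R_i(a)-R_i(b)|\le\varepsilon_Ld(a,b)\max\{R_i(a),R_i(b)\}\le e\,\varepsilon_Ld(a,b)\,R_ip .$$
Squaring and summing over users proves the first claim.

Let $A(Y)\in[0,1]$ be the probability of output 1 given all the message vectors. The variables $\ell_i^w$ are independent across users and have mean zero. For every zero-mass $w$, real or complex,
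$$f(p+w)=\mathbb E\Big[A(Y)\prod_{i=1}^n(1+\ell_i^w)\Big].\tag{1}$$
Put $v=\mathbf 1_a-\mathbf 1_b$, with $a\ne b$. For complex $z,z'$, the Cauchy–Schwarz inequality gives
$$|f(p+zw+z'v)|^2\le\prod_i\big(1+\mathbb E|z\ell_i^w+z'\ell_i^v|^2\big)\le\exp\big((|z|\|w\|_p+|z'|\|v\|_p)^2\big).$$
Let $g(z)=\partial_vf(p+zw)$. Cauchy's estimate on the circle $|z'|=1/(Bd(a,b))$ yields
$$|g(z)|\le M':=e^{9/2}B\,d(a,b)\qquad\text{for }|z|\le2 .$$

For $z\in[0,1]$, the measure $p+zw$ is a distribution. Then $g(z)$ is the sum, over users, of the expected change in acceptance probability when that user holds $a$ rather than $b$. By Lemma 2.2(a),
$$|g(z)|\le M:=2n\varepsilon_S\,d(a,b)\qquad\text{for }z\in[0,1].$$

The $j$-th Taylor coefficient of $g$ at zero has modulus at most $M'2^{-j}$. Truncate the series at degree $D=\lceil\log_2(2+M'/M)\rceil$. On $[0,1]$ the error is at most $M'2^{-D}\le M$, so the truncated polynomial is bounded there by $2M$.

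Markov's inequality for polynomials states that a polynomial $q$ of degree at most $D$ satisfies $|q'(0)|\le2D^2\max_{[0,1]}|q|$. Hence $|g'(0)|\le4D^2M$. Finally, $M'/M\le123\,\varepsilon_L/\varepsilon_S$, so $D^2=O(\Lambda)$. ∎

### B.2 Proof of Theorem 4.2

**Step 1: a point of large curvature.** Let the pairs be $(a_j,b_j)$ for $1\le j\le s$, and let $u$ be uniform on their endpoints. Put
$$v_j=\mathbf 1_{a_j}-\mathbf 1_{b_j},\qquad p_\theta=u+\sum_j\theta_jv_j .$$
This is a distribution whenever $\|\theta\|_\infty\le1/(2s)$. Since $r=1$, we have $\|p_\theta-u\|_W\ge\|\theta\|_1$. The second population is always drawn from $u$.

Draw the $\theta_j$ independently and uniformly from $[-\beta,\beta]$, where $\beta=4\alpha/s\le1/(4s)$. By Hoeffding's inequality, $\|\theta\|_1\ge\alpha$ with probability at least $1-e^{-s/8}\ge0.99$. We can therefore fix $\omega$ so that
$$\mathbb Ef(p_\theta)-f(u)\ge0.99\cdot\tfrac23-\tfrac13>\tfrac14 .$$
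Write $\partial_j=\partial_{v_j}$. Differentiating along $t\mapsto p_{t\theta}$ and integrating by parts in each $\theta_j$ gives
$$\mathbb Ef(p_\theta)-f(u)=\int_0^1t\;\mathbb E\sum_j\frac{\beta^2-\theta_j^2}{2}\,\partial_j^2f(p_{t\theta})\,dt .$$
The right side is at most $\beta^2/4$ times the maximum of $\sum_j(\partial_j^2f)_+$ over the cube. So there are $p=p_{\theta^*}$ with $\|\theta^*\|_\infty\le1/(4s)$, and an index set $I$, such that
$$\sum_{j\in I}\partial_j^2f(p)\ge\frac1{\beta^2}=\frac{s^2}{16\alpha^2}.\tag{2}$$

From now on, vectors and matrices are indexed by $I$. Let $F=(\partial_j\partial_lf(p))_{j,l}$, so that the left side of (2) is $\operatorname{tr}F$. Define
$$\ell_i=(\ell_i^{v_j})_j,\qquad H_i=\mathbb E\,\ell_i\ell_i^{\mathsf T},\qquad H=\sum_iH_i .$$
By Theorem 4.1, $H_{jj}\le B^2$, and so $\operatorname{tr}H\le sB^2$.

**Step 2: what local privacy gives.** For a symmetric matrix $Q$, equation (1) gives
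$$\operatorname{tr}(QF)=2\,\mathbb E\Big[A(Y)\sum_{i<i'}\ell_i^{\mathsf T}Q\ell_{i'}\Big].$$
The terms $\ell_i^{\mathsf T}Q\ell_{i'}$ are pairwise orthogonal, with second moments $\operatorname{tr}(QH_iQH_{i'})$. These traces are also nonnegative when $i=i'$. By Cauchy–Schwarz,
$$|\operatorname{tr}(QF)|\le\sqrt{2\operatorname{tr}(QHQH)}.\tag{3}$$
Taking $Q=\mathrm{Id}$ gives $\operatorname{tr}F\le\sqrt2\operatorname{tr}H\le\sqrt2\,sB^2$. With (2), this proves part 1. It also shows that $B\ge1$.

**Step 3: the discrete metric.** For any point $a$, put $w_a=(\mathbf 1_a-p)/B$. Since $B\ge1$, the measure $p+w_a$ is a distribution. Also $\|w_a\|_p\le1$, because $\mathbf 1_a-p$ is an average of the measures $\mathbf 1_a-\mathbf 1_x$.

Now $v_j=B(w_{a_j}-w_{b_j})$, so Theorem 4.1 gives $|\partial_j^2f(p)|\le2C\Lambda Bn\varepsilon_S$. Summing over $I$ and using (2) proves part 3.

**Step 4: general metrics.** Let $\mu=4sB$ and $P=H(H+\mu\,\mathrm{Id})^{-1}$. Then $0\preceq P\preceq H/\mu$ and $PHP\preceq H$. The first relation implies $|P_{lj}|\le B^2/\mu$ for all $l,j$. Define
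$$w_j=\frac1B\sum_{l\in I}P_{lj}v_l .$$
The coefficients of $w_j$ have modulus at most $B/\mu=1/(4s)$, so $p+w_j$ is a distribution. Moreover, $\|w_j\|_p^2=(PHP)_{jj}/B^2\le1$. By Theorem 4.1,
$$|\operatorname{tr}(PF)|=B\,\Big|\sum_{j\in I}\partial_{w_j}\partial_jf(p)\Big|\le sB\cdot C\Lambda n\varepsilon_S .$$

Now take $Q=\mathrm{Id}-P$, which commutes with $H$. An eigenvalue $h$ of $H$ gives the eigenvalue $\mu h/(h+\mu)$ of $QH$, whose square is at most $\mu h/4$. Hence $\operatorname{tr}(QHQH)\le\mu sB^2/4=s^2B^3$. By (3), $|\operatorname{tr}(QF)|\le\sqrt2\,sB^{3/2}$.

Adding the two estimates and using (2) proves part 2. ∎

### B.3 The Lower Bounds of Theorem 3.1

Here $s=\Omega(k)$. Part 1 of Theorem 4.2 gives $n_J\ge n_L=\Omega(N_L)$. Lemma 2.2(c) gives $n_J\ge n_S=\Omega(N_S)$.

If $\Lambda Bn\varepsilon_S=\Omega(k/\alpha^2)$, then
$$n=\Omega\Big(\Big(\frac{k}{\Lambda\alpha^2\varepsilon_L\varepsilon_S}\Big)^{2/3}\Big)=\Omega\big(\Lambda^{-2/3}(kN_LN_S^2)^{1/3}\big).$$
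Since $\Lambda\le\ln^2(2+N_S)$, this settles the discrete metric.

For other spaces, the remaining possibility is $B^{3/2}=\Omega(k/\alpha^2)$. It gives $n=\Omega\big((kN_L(N_L/\alpha)^2)^{1/3}\big)$, which suffices when $N_S\le N_L/\alpha$. ∎

## C Privacy and Utility of Sketch-Shuffle

### C.1 Proof of Proposition 5.1

Every element of $(\alpha/2)K_\phi$ has the form $\phi(c)$, where $c$ has mass zero and $\|c\|_W\le\alpha/2$. For a far pair, $\|p-p'-c\|_W\ge\alpha/2$. So it suffices to find a 1-Lipschitz $\phi$ with $\|\theta\|_W=O(\sqrt k)\,\|\phi(\theta)\|$ for all zero-mass $\theta$.

For the discrete metric, take $\phi(x)=\mathbf 1_x/\sqrt2\in\mathbb R^k$ and apply Cauchy–Schwarz.

For a graph with edge set $E$, let $\phi(x)$ be the electrical flow from $x$ to a fixed root, that is, the unit flow of least Euclidean norm. By linearity, $\phi(\theta)$ is the least-norm flow with divergence $\theta$. If $a$ and $b$ are adjacent, the edge between them carries a competing flow, so $\|\phi(a)-\phi(b)\|\le1$. Summation by parts against a Lipschitz function gives
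$$\|\theta\|_W\le\|\phi(\theta)\|_1\le\sqrt{|E|}\,\|\phi(\theta)\|,$$
and $|E|=O(k)$.

For a Euclidean grid, use the grid graph and divide $\phi$ by the square root of the dimension. ∎

### C.2 Proof of Theorem 5.2

We verify the hypotheses of Lemma 2.2(b). For privacy, we may assume that $\|v\|\le2$ for all $v\in V$.

**Local privacy.** Let $\varphi$ be the density of $G_i$, let $\pi$ be the law of the total jump, and put $b=4L/\varepsilon_L$.

With probability $\gamma$ there is a first jump, and the sum of the remaining jumps again has law $\pi$. So for every $v\in V=-V$, the translate of $\pi$ by $bv$ is at most $(k^2/\gamma)\pi=e^L\pi$.

Fix $v\in V$ and put $t=\langle z,v\rangle/\sigma^2$. Then $|\partial_v\varphi(z)|=|t|\varphi(z)$. Since $2b^2/\sigma^2=L$,
$$\varphi(z-bv)+\varphi(z+bv)\ge e^{b|t|-L}\varphi(z).$$
Apply $x\le e^{bx}/b$ to $x=|t|-\varepsilon_L/2$, noting that $b\varepsilon_L/2=2L$. This gives
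$$|\partial_v\varphi(z)|\le\frac{\varepsilon_L}2\varphi(z)+\frac{e^{-L}}b\big(\varphi(z-bv)+\varphi(z+bv)\big).$$
Convolving with $\pi$, the noise density $h=\varphi*\pi$ satisfies
$$|\partial_vh|\le\Big(\frac{\varepsilon_L}2+\frac2b\Big)h\le\varepsilon_Lh .$$
Each difference $\psi(x)-\psi(x')$ equals $d(x,x')$ times a vector of $V$. Integrating $\partial_v\ln h$ along it shows that the report is $\varepsilon_L$-$d$-private.

**Sensitivity.** Since $K$ is convex and symmetric, shifting $y$ by an element of $tK$ changes $T(y)$ by at most $\tau^2t/\eta$. The noise is independent of the data. For fixed noise, replacing $X$ by $X'$ shifts $y$ by an element of $(d_X(X,X')/n)K$.

The acceptance rule has slope at most $80/\tau^2$ in $T$. So $f_\omega$ has Lipschitz constant at most $80/(n\eta)=\varepsilon_S/10$. Its values lie in $[0.1,0.9]$.

**Utility.** Put $\kappa=4\nu\sqrt L=32L/(\varepsilon_L\sqrt n)$. For any small absolute constant $c>0$, the stated number of users ensures
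$$\eta\le\eta_0,\qquad\kappa\le c\tau,\qquad\kappa\eta\le c\tau^2.\tag{4}$$

*Step 1: the projection.* We use the Johnson–Lindenstrauss lemma [5] in the following form. For any fixed set of at most $k^2+2$ vectors, with probability at least $0.99$, all $x,x'$ in the set satisfy
$$|\langle\Pi x,\Pi x'\rangle-\langle x,x'\rangle|\le\zeta\|x\|\|x'\| .$$
We include $V_\phi$ in the set. On this event all vectors of $V$ have norm at most 2.

For a far pair, let $\theta_0=\phi(p-p')$ and $\rho=\operatorname{dist}(\theta_0,\eta K_\phi)\ge\tau$. Then $\|\theta_0\|\le\rho+\eta$. Choose a unit vector $u$ with $\langle u,\theta_0-v\rangle\ge\rho$ for all $v\in\eta K_\phi$, and include $u$ and $\theta_0$ in the set. By convexity, every $v\in\eta K_\phi$ satisfies
$$\langle\Pi u,\Pi(\theta_0-v)\rangle\ge\rho-\zeta(\rho+2\eta)\ge\rho/2 .$$
Since $\|\Pi u\|\le3/2$, we obtain $\operatorname{dist}(\psi(p-p'),\eta K)\ge\tau/3$.

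*Step 2: samples and noise.* With probability at least $0.99$, no user jumps. Then $y=\hat\theta+g$, where $\hat\theta$ is the difference of the empirical averages of $\psi$, and $g\sim\mathcal N(0,\nu^2I_m)$ is independent of $\hat\theta$. Each of the following has probability at least $0.99$.

- $\|\hat\theta-\psi(p-p')\|\le\kappa$. Indeed, the expected squared norm is at most $8\Delta^2/n\le\kappa^2/100$.
- $|\langle g,\hat\theta\rangle|\le\kappa\|\hat\theta\|/2$, and $|\langle g,v\rangle|\le\kappa$ for all $v\in V$. Each inequality fails with probability at most $2e^{-2L}$.
- $\big|\|g\|^2-m\nu^2\big|\le15\nu^2\sqrt m$, by Chebyshev's inequality.

We have $\sqrt m=O(\sqrt L\,(1+\eta/\tau))$ and $\nu^2=\kappa^2/(16L)$. By (4), the last deviation is $O(\kappa^2+\kappa^2\eta/\tau)=O(c^2\tau^2)$. Assume from now on that all these events occur.

*Step 3: equal populations.* Here $\|\hat\theta\|\le\kappa$. Taking $v=0$ and $t=0$ gives
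$$T(y)\le\|g\|^2-m\nu^2+2\kappa^2\le\tau^2/100$$
for small $c$.

*Step 4: far populations.* Here $\operatorname{dist}(\hat\theta,\eta K)\ge\tau/3-\kappa\ge\tau/4$. Take any $v\in tK$ and put $x=\|\hat\theta-v\|$. Then $\|\hat\theta\|\le x+2t$ and $|\langle g,v\rangle|\le\kappa t$. Therefore
$$\|y-v\|^2+\frac{\tau^2t}{\eta}-\|g\|^2\ \ge\ x^2-\kappa x+\Big(\frac{\tau^2}\eta-4\kappa\Big)t\ \ge\ \frac{x^2}2-\frac{\kappa^2}2+\frac{\tau^2t}{2\eta}.$$
If $t\le\eta$, then $x\ge\tau/4$. If $t>\eta$, the last term exceeds $\tau^2/2$. In both cases,
$$T(y)\ge\tau^2/32-O(c^2\tau^2)\ge\tau^2/50 .$$

The test errs with probability at most $0.05+0.1<1/4$, so Lemma 2.2(b) applies. ∎

### C.3 The Upper Bounds of Theorem 3.1

Part 2 follows from Proposition 5.1 and Theorem 5.2. Running the mechanism with $\varepsilon_S$ so large that the first term dominates gives $n_L=\tilde O(N_L)$.

For $n_S$, let users report their values in a curated test. Let $\hat p,\hat p'$ be the empirical distributions. The statistic $\|\hat p-\hat p'\|_W$ is $(1/n)$-Lipschitz for $d_X$, and $\mathbb E\|\hat p-p\|_W\le\frac\Delta2\sqrt{k/n}$.

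Let the acceptance probability rise linearly from $0.1$ to $0.9$ as the statistic goes from $\alpha/3$ to $2\alpha/3$. Lemma 2.2(b) then applies with
$$n=O\big(\Delta^2k/\alpha^2+1/(\alpha\varepsilon_S)\big)=O(N_L+N_S).\qquad∎$$

## D The Worst-Case Price

### D.1 Proof of Theorem 6.1

Take a protocol with the local guarantee that works at radius $\alpha/3$ with $N$ users per population. Fix a point $x_0$. Draw $\omega$, a uniform user $i$ from the first population, and $Y\sim R_i(x_0)$. Define the random variable
$$\phi(x)=\frac1{e\,\varepsilon_L}\,\frac{dR_i(x)}{dR_i(x_0)}(Y),$$
viewed as a vector in $L^2$. These $k$ vectors span a finite-dimensional Euclidean space.

The likelihood ratios lie in $[1/e,e]$. Those of $a$ and $b$ differ by at most $e\,\varepsilon_Ld(a,b)$, so $\phi$ is 1-Lipschitz.

Suppose $\|q-q'\|_{\mathcal F}\ge\alpha/3$. The laws of $\omega$ and the messages under $(q,q')$ and $(q',q')$ have total variation at least $1/3$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
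$$\frac29\le\mathbb E_\omega\sum_{i=1}^N\chi^2(R_iq\,\|\,R_iq')\le e^3N\varepsilon_L^2\,\|\phi(q-q')\|^2 .$$
Hence $\|\phi(q-q')\|\ge\tau:=1/(10\varepsilon_L\sqrt N)$.

Now let $\|p-p'\|_{\mathcal F}\ge\alpha$. An element of $(\alpha/2)K_\phi$ has the form $\phi(c)$, where $c$ has mass zero and $\|c\|_{\mathcal F}\le\alpha/2$. The positive part of $c$ has mass at most $\alpha/(2r)\le1/2$.

The measure $\frac23(p-p'-c)$ thus has mass zero, and its positive part has mass at most one. It is therefore a difference of two distributions. Its $\mathcal F$-norm is at least $\alpha/3$, so $\|\phi(p-p'-c)\|\ge\tau$.

Thus $\phi$ is a $(\tau,\alpha/2)$-sketch, and Theorem 5.2 gives
$$n_J=\tilde O\big(N+(N\varepsilon_L/\varepsilon_S)^{2/3}+1/(\alpha\varepsilon_S)\big).$$
Finally, $\varepsilon_L\le1/\Delta\le1/\alpha$, and $1/(\alpha\varepsilon_S)\le6n_S$ by Lemma 2.2(c). ∎

### D.2 Proof of Theorem 6.2

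**Part 1.** By repetition and majority vote, there is a local test with $t=O(n_L)$ randomizers $R_1,\dots,R_t$, a rule $A$, and error at most $0.01$. Take $n\ge t\ln(100t)$ users. Each privately picks a uniform slot $j$ and reports $(j,R_j(x))$. This report is $\varepsilon_L$-$d$-private.

If some slot is empty, the curator outputs 0. This event is independent of the data and has probability at most $0.01$. Otherwise the curator picks one uniform report from each slot and applies $A$. By symmetry, the selected users form a uniform ordered $t$-tuple of distinct users.

Let $f$ be the acceptance probability given $\omega$ and given that no slot is empty. Suppose $X$ and $X'$ differ only in user 1, who holds $a$ or $b$. Fill all the slots with a uniform tuple $\pi$ of distinct users other than user 1, and let $Y_j$ be the report in slot $j$. Put
$$\ell_j=\frac{d(R_j(a)-R_j(b))}{dR_j(x_{\pi(j)})}(Y_j).$$
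In the actual test, user 1 occupies each slot with probability $1/n$. Therefore
$$f(X)-f(X')=\frac1n\,\mathbb E\Big[A(Y)\sum_{j=1}^t\ell_j\Big].$$
Given $\pi$, the $\ell_j$ are independent and centered, with modulus at most $e\,\varepsilon_Ld(a,b)$. So $f$ is $(e\,\varepsilon_L\sqrt t/n)$-Lipschitz.

Flip the output with probability $0.1$. Lemma 2.2(b) applies once $n\ge10e\sqrt t\,\varepsilon_L/\varepsilon_S$. By Lemma 2.2(c), $\varepsilon_L/\varepsilon_S\le1/(\Delta\varepsilon_S)\le6n_S$, which proves part 1.

**Parts 2 and 3.** We use one construction, with parameters $\Delta\ge1$, $\beta\in(0,1]$ and a large integer $q$.

A point is a pair $(b,z)$, with $b\in\{0,1\}$ and $z\in\{\mathsf A,\mathsf B\}\times\{0,1\}^q$. Two distinct points are at distance $\Delta$ if their $z$-parts differ, and at distance 1 otherwise.

For strings $x,y\in\{0,1\}^q$, let $c=\langle x,y\rangle\bmod2$. In the associated distribution, $z$ equals $(\mathsf A,x)$ or $(\mathsf B,y)$ with equal probability. Independently, $b=1$ with probability $c\beta$. The problem is to find $c$.

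*Local guarantee alone.* Randomized response on $b$ gives $n_L=O(\beta^{-2})$.

*Shuffle guarantee alone.* Count the pairs consisting of an $\mathsf A$-user and a $\mathsf B$-user whose strings have odd inner product. Let $U$ be this count divided by $n^2$. It ignores the bits $b$, so it is $1/(n\Delta)$-Lipschitz.

If $c=0$, then $U=0$. If $c=1$, then $U\ge1/8$ with probability at least $0.9$, once $n$ exceeds a constant. Accept with probability $0.1+0.8\min(1,8U)$. Lemma 2.2(b) gives $n_S=O(1+1/(\Delta\varepsilon_S))$.

*Both guarantees.* Suppose a joint protocol succeeds with $n\le1/(12\beta\varepsilon_S)$ users. Let $G(x,y)$ be its acceptance probability when all the bits $b$ are replaced by zero.

The replacement moves the dataset by expected distance at most $n\beta$. By Lemma 2.2(a), it changes the acceptance probability by at most $1/6$. So $G\ge1/2$ when $c=1$. When $c=0$ nothing changes, and $G\le1/3$. For uniform $x,y$ we have $\mathbb P[c=1]=(1-2^{-q})/2$. Hence, for $q\ge4$,
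$$\big|\mathbb E\,(-1)^{\langle x,y\rangle}G(x,y)\big|\ge1/24.\tag{5}$$

Now fix $\omega$ and the users' labels $\mathsf A,\mathsf B$. Consider the density of the messages relative to their law on a fixed reference dataset. At each value of the messages, it factors as $g_1(x)g_2(y)$. The local guarantee with $\varepsilon_L=1$ gives $\|g_1\|_\infty\|g_2\|_\infty\le e^{n\Delta}$.

The matrix $((-1)^{\langle x,y\rangle})_{x,y}$ has operator norm $2^{q/2}$, so
$$\big|\mathbb E\,(-1)^{\langle x,y\rangle}g_1(x)g_2(y)\big|\le2^{-q/2}e^{n\Delta}.$$
Multiply by the probability of accepting these messages, and average over the messages, the labels and $\omega$. The left side of (5) is then at most $2^{-q/2}e^{n\Delta}$. This contradicts (5) when $q$ is large enough in terms of $\Delta$, $\beta$ and $\varepsilon_S$. Hence $n_J>1/(12\beta\varepsilon_S)$.

Taking $\Delta=1$ and $\beta=N^{-1/2}$ proves part 2. Taking $\Delta=N$ and $\beta=1$ proves part 3. ∎
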